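\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}
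\DeclareMathOperator{\diag}{diag}

\title{Accelerating Legacy Linear Solvers by Delayed Recycling:\\
Competing with Bounded-Width Meta-solvers without Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-solver is a learned model that supplies initial guesses to a numerical solver.
Its real objective, the number of iterations, is discontinuous and nonconvex, and legacy codes provide no derivatives.
We give a dimension-free global guarantee for this objective when a black-box stationary linear solver is applied, in exact arithmetic, to one matrix and any sequence of right-hand sides fixed in advance.
The benchmark is the best meta-solver in hindsight whose outputs lie in a $k$-dimensional subspace, which covers networks of any depth with a linear output layer of width $k$.
It is charged at least one iteration per task, and its tolerance is tighter than ours by an arbitrary fixed factor.
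Let $K$ bound the length of a somewhat more accurate solve from zero.
Our wrapper uses no gradients or adjoints and stores $O(\epsilon^{-2}k\log K)$ vectors.
In expectation it needs at most $1+\epsilon$ times the iterations of the benchmark, plus a term independent of the dimension and of the number of tasks.
For wrappers that form linear combinations of solver outputs and of a dimension-independent number of random probes, we prove that $\Omega(k\log K)$ vectors are necessary for any constant ratio.
With $M$ vectors and a tolerance gap of order $k$, the optimal ratio in this class is $\Theta_{k,M}(K^{1/(\lfloor M/k\rfloor+1)})$.
These lower bounds use nonsymmetric matrices and small tolerances.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many simulations solve one linear system again and again with different right-hand sides.
Scientific machine learning tries to exploit this repetition while keeping the solvers that practitioners already trust.
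The simplest way is to learn a map from each task to an initial guess, called a meta-solver.
There are two ways to train such a map.

The first is regression on known solutions.
It ignores the solver, and \citet{AL23} showed that it can therefore fail to reduce the number of iterations.
A large error in a mode that the solver damps quickly is nearly free, whereas a small error in a slow mode is expensive.

The second is to minimize the number of iterations with the solver in the loop.
\citet{AL24} made this possible for codes that cannot be differentiated automatically.
Their method, non-intrusive gradient-based meta-solving (NI-GBMS), combines random finite differences with a learned control variate.
Its analysis concerns a smooth, strongly convex objective, and the rate is free of the dimension only under the hypothesis that the surrogate gradient converges geometrically.
The number of iterations is neither smooth nor convex.
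So the motivating question remains:
\emph{can black-box runs alone achieve the iteration count of the best meta-solver, at a cost independent of the dimension?}

We answer this question for a fixed matrix and a stationary linear solver.
This is the setting of the Jacobi and multigrid applications in \citet{AL24}.
We compare against all meta-solvers whose outputs lie in some $k$-dimensional subspace.
They are charged at least one iteration per task and are held to a tolerance that is tighter than ours by a fixed factor.
Our method does not train a network.
It lets the solver run, and at a few checkpoints it tries to cancel the remaining residual with residuals that earlier tasks had at the same checkpoint.
By then the solver has removed the errors that are cheap for it, so no derivative is needed to identify them.

Let $K$ bound the length of a solve from zero, as specified in Assumption~\ref{ass:cold}. We prove the following, in exact arithmetic.
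\begin{enumerate}[itemsep=2pt]
\item In Sections~\ref{sec:method} and~\ref{sec:upper}, we introduce \emph{delayed recycling}.
With $O(\epsilon^{-2}k\log K)$ stored vectors, its expected number of iterations is within a factor $1+\epsilon$ of the benchmark, up to an additive term.
That term includes all the cost of learning and depends on neither the dimension nor the number of tasks.
\item In Section~\ref{sec:lower}, we show that the factor $\log K$ is necessary for \emph{span wrappers}, which form linear combinations of solver outputs and of a dimension-independent number of random probes.
If the tolerance gap is at least $3k+3$, the best ratio with $M$ vectors is $\Theta_{k,M}(K^{1/(\lfloor M/k\rfloor+1)})$.
The hard instances are nonsymmetric and have small tolerance. With the adjoint, $k$ vectors suffice on them.
\item In Section~\ref{sec:app}, we extend the upper bound to Krylov and hybrid solvers that may use a $k$-dimensional learned space at every iteration.
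This takes $O(\epsilon^{-2}kK^2)$ vectors, and the additive term depends logarithmically on the size of the competitor's residual polynomials.
\end{enumerate}

\section{Related Work}
\label{sec:related}

\paragraph{Learned Initial Guesses}
\citet{KBTV22} learn predictions online by minimizing upper bounds on running time.
\citet{BS25} give competitive strategies when running time is governed by the distance to the solution.
\citet{SHAS24} train warm starts by differentiating through the solver and prove generalization bounds.
\citet{PCSM26} bound the number of stored solutions needed for a given iteration budget in parametric convex optimization.
Closest in aim, \citet{KCBT24} prove regret bounds for tuning a scalar relaxation parameter from iteration counts, and they allow the matrix to vary.
Our matrix is fixed, but our benchmark is the actual iteration count of a high-dimensional class of initial guesses.
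We know of no earlier dimension-free guarantee against this benchmark.

\paragraph{Subspace Recycling}
Projection onto earlier solutions \citep{Fischer98} and Krylov recycling \citep{Parks06,SSK20} are classical.
Relaxation followed by a subspace correction is the two-grid principle, and adaptive multigrid builds the subspace from relaxed vectors \citep{Brezina04}.
Our method belongs to this family.
What we add is a rule for what to keep at which iteration, together with matching competitive bounds.
\citet{MZH26} ask for a systematic comparison between learned initial guesses and recycling, and our results give a worst-case comparison.

\paragraph{Sketching, Caching and Missing Adjoints}
Our eviction step is a multiplicative version of the shrinking step of Frequent Directions \citep{Liberty13}.
Its accounting resembles that of paging and file caching \citep{ST85,Young02}.
Determinant arguments that count vectors far from a current span appear in reduced basis theory \citep{DPW13} and in streaming algorithms \citep{BLVZ19,WY22}.
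Buying an expensive item with probability proportional to the current cost is an idea of \citet{Meyerson01}.
Other limits of linear algebra without the transpose are studied by \citet{DEM26} and \citet{HHT26}.

\section{Method: Delayed Recycling}
\label{sec:method}

Tasks $Ax=b_t$, $t=1,\dots,T$, arrive one at a time, where $A\in\R^{d\times d}$ is fixed.
The right-hand sides are arbitrary but do not depend on our random choices.
For each task we must return $x$ with $\norm{b_t-Ax}\le\delta$, where $\delta\in(0,1)$ and the norm is Euclidean.
A relative tolerance is covered by normalizing $b_t$.
One iteration of the legacy solver is
\begin{equation}
x\mapsto x+B(b-Ax),
\end{equation}
which multiplies the residual by $H=I-AB$.
The matrix $B$ is unknown to us.
Jacobi, Gauss--Seidel and linear multigrid cycles have this form.

A meta-solver has \emph{width} $k$ if all its outputs lie in one subspace of dimension at most $k$.
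Every network that ends in a linear layer with $k$ inputs, counting the bias, has this property.
The following benchmark is at least as good as each such network, however it was trained.

\begin{definition}[Best meta-solver of width $k$]
\label{def:opt}
Fix $\eta\in(0,1)$.
Let $N(b,\theta)$ be the least $n\ge1$ such that $\norm{H^i(b-A\theta)}\le\eta\delta$ for all $i\ge n$. Define
\begin{equation}
\OPT_k=\min_{\dim V\le k}\ \sum_{t=1}^T\ \min_{\theta\in V}N(b_t,\theta).
\end{equation}
\end{definition}

When residual norms are nonincreasing, $N(b,\theta)$ is the usual number of iterations from the guess $\theta$ to tolerance $\eta\delta$, with a minimum of one.
Throughout, $K\ge2$ is an integer, $\Gamma\ge1$, and
\begin{equation}
\label{eq:constants}
\sigma=\frac{\sqrt\eta-\eta}{3},\qquad
\beta=\log_2\frac{2}{1+\eta},\qquad
\ell=\log_2\Big(1+\frac{4\Gamma^2}{\sigma^2\delta^2}\Big).
\end{equation}
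For fixed $\eta$, the numbers $\sigma$ and $\beta$ are positive constants and $\ell=O(\log(2\Gamma/\delta))$.

\begin{assumption}[Cold start]
\label{ass:cold}
For all $t$, we have $\norm{H^Kb_t}\le\sigma\delta$, and $\norm{H^nb_t}\le\Gamma$ for $0\le n\le K$.
\end{assumption}

The method is based on a simple observation.
If $N(b,\theta)\le n$ for some $\theta\in V$, then the $n$th residual from the \emph{zero} guess satisfies
\begin{equation}
\label{eq:delay}
\dist(H^nb,\,H^nAV)\le\eta\delta .
\end{equation}
So the effect of a good guess can be obtained after $n$ iterations by a least-squares correction.
We do not know the subspace $H^nAV$, or which tasks satisfy \eqref{eq:delay}, and the other tasks compete for our memory.
The following structure deals with this.

\begin{definition}[Multiplicative cache]
\label{def:cache}
A cache of rank $m$ is a pair $U,Z\in\R^{d\times m}$ with $Z=AU$, initially zero. Write $\Sigma=I+ZZ^\top$.
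To \emph{insert} a pair $(U_0,Y)$, where $Y=AU_0$ has linearly independent columns, do two steps.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Append $Y(Y^\top\Sigma^{-1}Y)^{-1/2}$ to $Z$. Call the result $Z'$, and put $\Sigma'=I+Z'Z'^\top$.
\item Let $\lambda\ge1$ be the $(m+1)$th largest eigenvalue of $\Sigma'$, with $\lambda=1$ if $d\le m$.
Obtain the new $\Sigma$ by replacing each eigenvalue $\lambda_i$ of $\Sigma'$ by $\max\{\lambda_i/\lambda,1\}$.
\end{enumerate}
After step (ii), $\Sigma-I$ has rank at most $m$.
The new $Z$ is obtained by multiplying $Z'$ by its leading right singular vectors and rescaling the columns.
Both steps are column operations, and we apply the same operations to $U$ and $U_0$, which preserves $Z=AU$.
\end{definition}

Call an insertion \emph{useful} for a subspace $E$ if some $w\in\range Y$ satisfies
\begin{equation}
\label{eq:useful}
\norm w\le2\Gamma,\qquad
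\dist(w,E)\le(\eta+\sigma)\delta,\qquad
\dist(w,\range Z)\ge(1-\sigma)\delta,
\end{equation}
where $Z$ is the cache just before the insertion.
Such a vector is well approximated by $E$ but not by the cache. The next theorem says that this is rare, for all $E$ at once.

\begin{theorem}[Few insertions are useful]
\label{thm:cache}
Suppose a cache of rank $m$ receives $n$ insertions, each with at most $s$ columns.
For every subspace $E$, the number of insertions useful for $E$ is at most
\begin{equation}
\frac{\dim E}{\beta}\Big(\frac{sn}{m+1}+\ell\Big).
\end{equation}
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}.

\begin{algorithm}[t]
\caption{Delayed recycling}
\label{alg:main}
\begin{algorithmic}
\STATE {\bfseries Input:} tolerance $\delta$, cold-start bound $K$, number of levels $L\ge1$, rank $m$, rate $\epsilon\in(0,1]$
\STATE $n_j\gets\lfloor K^{j/(L+1)}\rfloor$ for $j=1,\dots,L+1$ \hfill\COMMENT{checkpoints, with $n_{L+1}=K$}
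\STATE create empty caches $(U_j,Z_j)$ of rank $m$ for $j=1,\dots,L$
\FOR{$t=1,\dots,T$}
\STATE \textbf{Solve:}
\STATE \quad run the solver on $b_t$ from $x_0=0$, with iterates $x_n$ and residuals $r_n=b_t-Ax_n$
\STATE \quad pause at the first level $j\le L$ where $\min_c\norm{r_{n_j}-Z_jc}\le\delta$
\STATE \quad set $j_t\gets j$ and output $x_{n_j}+U_jc$ for a minimizer $c$
\STATE \quad if there is no such level, set $j_t\gets L+1$ and output $x_K$
\STATE \textbf{Update:}
\STATE \quad draw $\xi_t$ uniformly from $[0,1]$
\STATE \quad if $\xi_t\le\epsilon n_{j_t}/K$, continue the uncorrected run up to iteration $K$
\STATE \quad for each $j<j_t$ with $\xi_t\le\epsilon n_{j+1}/K$, insert $(x_K-x_{n_j},\ r_{n_j}-r_K)$ into cache $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} keeps one cache at each checkpoint.
Its own outputs are not accurate enough to learn from, since their error can be as large as the distance that a cache must detect.
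For this reason it occasionally completes a cold solve, with probability proportional to the work already spent on the task.

The algorithm only starts, pauses and resumes the solver and reads residuals.
We write $\Cost$ for its total number of solver iterations, including those of the update step.
Its \emph{memory} is the number $mL$ of columns of the $U_j$, each stored with its image under $A$.
The columns of $Z_j$ are orthogonal, so a test takes $O(dm)$ further operations. An insertion takes $O(dm^2)$.

\section{Analysis}
\label{sec:analysis}

\subsection{Upper Bound}
\label{sec:upper}

\begin{theorem}[Number of iterations]
\label{thm:upper}
Suppose that Assumption~\ref{ass:cold} holds and $\gamma=1-\frac{k}{\beta(m+1)}>0$.
Then Algorithm~\ref{alg:main} solves every task to tolerance $\delta$, and
\begin{equation}
\label{eq:upper}
\E[\Cost]\le\rho\,\OPT_k+\frac{1+\epsilon}{\gamma\beta\epsilon}\,k\ell K\ln K,
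\qquad
\rho=\frac{1+\epsilon}{\gamma}\,K^{1/(L+1)} .
\end{equation}
In particular, we have the following cases.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item (\textbf{Smallest caches})
If $\eta\le1/(3k+3)$, $m=k$ and $\epsilon=1$, then $\rho\le(4k+2)K^{1/(L+1)}$.
\item (\textbf{Constant ratio})
If $m=\lceil2k/\beta\rceil$, $L=\lceil\log_2K\rceil$ and $\epsilon=1$, then $\rho\le8$.
\item (\textbf{Ratio near one})
If $m=\lceil2k/(\beta\epsilon)\rceil$ and $L=\lceil\epsilon^{-1}\ln K\rceil$, then $\rho\le e^{3\epsilon}$.
\end{enumerate}
\end{theorem}

The additive term in \eqref{eq:upper} is the price of $k$ cold solves, up to logarithms and factors depending on $\epsilon$, $\eta$ and $\gamma$.
Given $K$ and $\Gamma$, it does not involve $d$ or $T$.
Thus in case (c), the long-run cost per task is within $e^{3\epsilon}$ of the global optimum of the meta-solving problem for every architecture of width $k$.
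No symmetry or normality of $A$ or $H$ is assumed.

\subsection{Lower Bound}
\label{sec:lower}

The benchmark uses one subspace, while we use a separate cache at each checkpoint.
To show that this is unavoidable, we need a model in which memory is measured in vectors.

\begin{definition}[Span method and span wrapper]
\label{def:span}
A \emph{span method} for the task $b$ holds a subspace $X\subseteq\R^d$.
In one \emph{call}, it picks $r\in\R b+AX$ and adds $Br$ to $X$. At the end it outputs a vector of $X$.

A \emph{span wrapper with memory $M$} starts from $X=\{0\}$ and solves every task to tolerance $\delta$ by a span method.
Before it sees the next task, it replaces $X$ by a subspace of $X$ of dimension at most $M$.
It also has $p$ independent \emph{probes}, whose entries are independent Rademacher or standard Gaussian variables, and it may add any of them to $X$ at any time for free.
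Its $\Cost$ is its total number of calls.
\end{definition}

One call corresponds to one iteration of the legacy solver.
The choices of a wrapper may be random and may depend in any way on $A$, $B$, the probes, the task distribution and the tasks seen so far.
Algorithm~\ref{alg:main} is a span wrapper without probes.
The model allows the random perturbations used by forward gradients.
It excludes transposed iterations and coordinatewise nonlinear operations on vectors.

\begin{theorem}[Memory lower bound]
\label{thm:lower}
Let $k,J\ge1$ and $0\le M<kJ$ be integers, let $\eta\in(0,1)$, and put $\zeta=\frac12\big(1-\frac{M}{kJ}\big)$.
There is $\delta_0=\delta_0(k,J,M,K,\eta)>0$ with the following property.
For all $\delta\le\delta_0$ and $d\ge2kJK$, there are a Jacobi solver on $\R^d$ with $\norm H\le1$ and $H^K=0$, and a distribution of unit right-hand sides, such that on any number of independent tasks,
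\begin{equation}
\E[\Cost]\ge\frac\zeta2\,\big\lfloor(\zeta K)^{1/J}\big\rfloor\;\E[\OPT_k]
\end{equation}
for every span wrapper with memory $M$ and $p\le c\,d/(kJK^3)$ probes. Here $c>0$ is an absolute constant.
\end{theorem}

In the construction, each of the $k$ optimal directions is revealed at $J$ precisions.
The more precise a version is, the longer it is masked by a component that the solver must first remove.
Removing the mask also moves the direction itself, and forward iterations cannot move it back.
The proof shows that the $J$ versions then cannot share storage, no matter how many tasks have been seen.
With transposed iterations, a subspace that realizes the comparison in the theorem is found in $O(kK)$ steps; see \eqref{eq:adjoint}.

Say that a ratio $\rho$ is \emph{achievable} for $(k,M,K,\eta)$ if, for all $\delta$ and $\Gamma$, some span wrapper with memory $M$ satisfies $\E[\Cost]\le\rho\,\OPT_k+a$ whenever Assumption~\ref{ass:cold} holds.
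Here $a$ may depend only on $k,M,K,\eta,\delta,\Gamma$, and the number of probes may depend only on these and on $T$.

\begin{corollary}[Optimal trade-off for span wrappers]
\label{cor:tradeoff}
As $K\to\infty$, the following hold.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item (\textbf{Exact exponent})
If $\eta\le1/(3k+3)$, the infimum of the achievable ratios is
\[
\Theta\big(K^{1/(\lfloor M/k\rfloor+1)}\big),
\]
with constants depending only on $k$ and $M$.
\item (\textbf{Constant ratio})
For fixed $\eta\in(0,1)$ and $\rho\ge8$, the least memory for which $\rho$ is achievable is $\Theta(k\log K)$, with constants depending only on $\eta$ and $\rho$.
\end{enumerate}
\end{corollary}

For example, in case (a), memory $k$ gives a ratio of order $\sqrt K$, and memory $2k$ gives $K^{1/3}$.
The additive term is also nearly optimal.

\begin{proposition}[Cost of learning]
\label{prop:additive}
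Let $J=\lfloor\ln(1/\delta)/\ln(4\sqrt K/\eta)\rfloor$.
There are a solver and $kJ$ tasks that satisfy Assumption~\ref{ass:cold} with $\Gamma=1$ and have $\OPT_k=kJ$, on which every span wrapper without probes makes at least $kJK$ calls, whatever its memory.
\end{proposition}

For fixed $\eta$ and $J\ge1$, such a wrapper with ratio at most $K/2$ therefore needs an additive term $\Omega(kK\log(1/\delta)/\log K)$.
Theorem~\ref{thm:upper}(b) is within a factor $O(\log^2K)$ of this.

\section{Application: Competing with Krylov and Hybrid Solvers}
\label{sec:app}

A learned model can supply more than an initial guess.
Consider any span method that starts each task from the same $k$-dimensional subspace $V$.
This includes conjugate gradients and GMRES with preconditioner $B$ and an initial guess in $V$, their versions deflated by $V$, and schemes that add a neural correction from $V$ after every iteration.
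Their residuals have a common form.

\begin{lemma}[Residuals of span methods]
\label{lem:form}
If a span method starts from $V$ and outputs $x$ after $N$ calls, then there is a polynomial $q$ with $\deg q\le N$ and $q(1)=1$ such that
\[
b-Ax\in q(H)b+\cV_N,\qquad\text{where }\ \cV_N=\sum_{i=0}^NH^iAV .
\]
\end{lemma}

The \emph{block variant} of Algorithm~\ref{alg:main} differs from it in three ways.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item At level $j$ it minimizes $\lVert\sum_{i=0}^{n_j}a_ir_i-Z_jc\rVert$ over $c$ and over $a$ with $\sum_ia_i=1$.
If the minimum is at most $\delta$, it outputs $\sum_ia_ix_i+U_jc$.
\item In place of $x_K$ it uses the affine combination $\bar x$ of $x_0,\dots,x_K$ with the smallest residual $\bar r$. This is the GMRES iterate.
\item At level $j$ it inserts the pairs $(\bar x-x_i,\ r_i-\bar r)$, $0\le i\le n_j$, as one block, keeping a maximal set with independent vectors $r_i-\bar r$.
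\end{enumerate}

\begin{theorem}[Krylov and hybrid benchmarks]
\label{thm:hybrid}
In place of Assumption~\ref{ass:cold}, suppose that $\norm{\bar r}\le\sigma\delta$ for every task.
Let $\dim V\le k$.
Suppose that, for each $t$, some span method started from $V$ reaches tolerance $\eta\delta$ in $N_t\ge1$ calls, and that its polynomial in Lemma~\ref{lem:form} satisfies $\norm{q_t(H)b_t}\le\Gamma$.
Run the block variant with $L=\lceil\epsilon^{-1}\ln K\rceil$ and rank $m_j=\lceil2k(n_j+1)^2/(\beta\epsilon)\rceil$ at level $j$.
Then it solves every task to tolerance $\delta$, has memory $O(kK^2/(\beta\epsilon^2))$, and satisfies
\begin{equation}
\E[\Cost]\le e^{3\epsilon}\sum_{t=1}^TN_t+\frac{4k\ell K^2}{\beta\epsilon}.
\end{equation}
\end{theorem}

The algorithm does not need to know $V$, $\Gamma$ or the competing method.
We do not claim that the factor $K^2$ in the memory is optimal.

\section{Conclusion}
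\label{sec:conclusion}

For a fixed matrix and a stationary linear solver, black-box runs nearly achieve the iteration count of every meta-solver of width $k$ that is held to a slightly tighter tolerance.
No gradient has to be estimated, and the cost of learning is independent of the dimension.
Among span wrappers, the worst-case price of non-intrusiveness is a factor $\Theta(\log K)$ in memory.

The results are theoretical, and we report no experiments.
They count solver iterations in exact arithmetic and are informative when the memory is much smaller than $d$.
They do not cover matrices that change with the task, or decoders such as convolutional networks whose outputs span a large subspace.
It remains open whether $O(k)$ vectors suffice for symmetric solvers, and whether $O(k\log K)$ vectors suffice against Krylov benchmarks.

\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{The cache}

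\begin{proof}[Proof of Theorem~\ref{thm:cache}]
Let $Q$ have orthonormal columns spanning $E$, and put $e=\dim E$ and $\Lambda=4\Gamma^2/(\sigma\delta)^2$. Define
\[
G(\Sigma)=\log_2\frac{\det(\Sigma+\Lambda QQ^\top)}{\det\Sigma}
=\log_2\det(I_e+\Lambda Q^\top\Sigma^{-1}Q).
\]
The second expression shows that $G\ge0$, that $G$ is nonincreasing in the positive semidefinite order, and that $G(I)=e\ell$.

\emph{Step (i).}
We have $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}=I+\Pi$, where $\Pi$ is the orthogonal projector onto $\Sigma^{-1/2}\range Y$.
Hence $\det\Sigma'\le2^s\det\Sigma$ and $G(\Sigma')\le G(\Sigma)$.
Also, $\Sigma'\succeq\Sigma+ww^\top/(w^\top\Sigma^{-1}w)$ for every nonzero $w\in\range Y$.
Monotonicity and the matrix determinant lemma give
\begin{equation}
\label{eq:drop}
G(\Sigma')-G(\Sigma)\le
\log_2\Big(1+\frac{w^\top(\Sigma+\Lambda QQ^\top)^{-1}w}{w^\top\Sigma^{-1}w}\Big)-1 .
\end{equation}
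Suppose that $w$ satisfies \eqref{eq:useful}.
Since $\Sigma$ is the identity on $(\range Z)^\perp$, the denominator is at least $(1-\sigma)^2\delta^2$.
Since $\Sigma\succeq I$, the numerator is at most
\[
w^\top(I+\Lambda QQ^\top)^{-1}w
\le\dist(w,E)^2+\frac{\norm w^2}{\Lambda}
\le\big((\eta+\sigma)^2+\sigma^2\big)\delta^2
\le(\eta+2\sigma)^2\delta^2 .
\]
By \eqref{eq:constants}, $\eta+2\sigma=\sqrt\eta-\sigma\le\sqrt\eta\,(1-\sigma)$, so the fraction in \eqref{eq:drop} is at most $\eta$.
Thus step (i) of a useful insertion lowers $G$ by at least $\beta$.

\emph{Step (ii).}
Let $\Sigma''$ be the result.
Since $\Sigma''\succeq\Sigma'/\lambda$ and $\lambda\ge1$, we have $G(\Sigma'')\le G(\Sigma')+e\log_2\lambda$.
If $\lambda>1$, the largest $m+1$ eigenvalues are divided by $\lambda$, and no eigenvalue increases.
So in all cases $\det\Sigma''\le\lambda^{-(m+1)}\det\Sigma'$.

The determinant starts at $1$ and never falls below $1$.
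Summing over all insertions gives $(m+1)\sum\log_2\lambda\le sn$.
If $u$ insertions are useful, the final value of $G$ therefore satisfies
\[
0\le G\le e\ell-\beta u+\frac{e\,sn}{m+1}. \qedhere
\]
\end{proof}

\subsection{Upper bounds}

The next lemma applies both to Algorithm~\ref{alg:main} and to its block variant. Write $\Delta_j=n_{j+1}-n_j\ge0$.

\begin{lemma}
\label{lem:account}
Fix integers $N_t\ge1$, subspaces $E_j$ with $\dim E_j\le k_j$, and $\gamma\in(0,1]$.
Suppose that cache $j$ has rank $m_j$ and receives blocks of at most $s_j$ columns, where $k_js_j\le(1-\gamma)\beta(m_j+1)$.
Suppose also that every insertion into cache $j$ from a task with $N_t\le n_j$ is useful for $E_j$. Then
\[
\E[\Cost]\le\frac{1+\epsilon}{\gamma}
\Big(K^{1/(L+1)}\sum_tN_t+\frac{\ell K}{\beta\epsilon}\sum_{j=1}^L\frac{k_j\Delta_j}{n_{j+1}}\Big).
\]
\end{lemma}

\begin{proof}
Put $f_j=\#\{t:j_t>j\}$, $o_j=\#\{t:N_t>n_j\}$ and $p_j=\epsilon n_{j+1}/K\le1$.
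The level $j_t$ is determined by $\xi_1,\dots,\xi_{t-1}$.
Task $t$ costs $n_{j_t}$ iterations, plus at most $K$ more with conditional probability $\epsilon n_{j_t}/K$. Hence
\begin{equation}
\label{eq:cost}
\E[\Cost]\le(1+\epsilon)\,\E\sum_tn_{j_t}
=(1+\epsilon)\Big(Tn_1+\sum_{j=1}^L\Delta_j\,\E f_j\Big).
\end{equation}

Task $t$ makes an insertion into cache $j$ exactly when $j_t>j$ and $\xi_t\le p_j$.
So the number $I_j$ of these insertions has mean $p_j\E f_j$.
By Theorem~\ref{thm:cache}, on every run,
\[
I_j\le\#\{t:N_t>n_j,\ \xi_t\le p_j\}+(1-\gamma)I_j+\frac{k_j\ell}{\beta}.
\]
Taking expectations and dividing by $p_j$ gives
\begin{equation}
\label{eq:level}
\gamma\,\E f_j\le o_j+\frac{k_j\ell}{\beta p_j}.
\end{equation}

Let $i(t)$ be the least $i\le L$ with $n_i\ge N_t$, or $L+1$ if there is none.
Then $Tn_1+\sum_j\Delta_jo_j=\sum_tn_{i(t)}$.
If $i(t)=1$, we have $N_t\ge1$.
If $i(t)=i>1$, we have $N_t\ge n_{i-1}+1>K^{(i-1)/(L+1)}$.
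In both cases $n_{i(t)}\le K^{1/(L+1)}N_t$.
Substituting \eqref{eq:level} into \eqref{eq:cost} and using $\gamma\le1$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An output at level $j\le L$ has residual $r_{n_j}-Z_jc$, and $\norm{r_K}\le\sigma\delta$.
So every output has tolerance $\delta$.

We may assume that $\OPT_k$ is finite.
Let $V$ attain it, and put $N_t=\min_{\theta\in V}N(b_t,\theta)$ and $E_j=H^{n_j}AV$.
Suppose that a task with $N_t\le n_j$ inserts $w=r_{n_j}-r_K$ into cache $j$.
The test at level $j$ failed, so $\dist(r_{n_j},\range Z_j)>\delta$.
By \eqref{eq:delay}, $\dist(r_{n_j},E_j)\le\eta\delta$.
Since $\norm{r_K}\le\sigma\delta$ and $\norm{r_{n_j}}\le\Gamma$, the vector $w$ satisfies \eqref{eq:useful}.
Now apply Lemma~\ref{lem:account} with $k_j=k$ and $s_j=1$.
Since $\sum_j\Delta_j/n_{j+1}\le\sum_j\ln(n_{j+1}/n_j)\le\ln K$, we obtain \eqref{eq:upper}.

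In case (a), $\beta\ge1-\frac32\eta$ gives $\beta(k+1)\ge k+\frac12$, so $\gamma\ge1/(2k+1)$.
In case (b), $\gamma\ge\frac12$ and $K^{1/(L+1)}\le2$.
In case (c), $\gamma\ge1-\epsilon/2\ge1/(1+\epsilon)$ and $K^{1/(L+1)}\le e^\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:form}]
We show by induction that, after $N$ calls,
\[
AX\subseteq\{f(H)b:\deg f\le N,\ f(1)=0\}+\cV_N .
\]
This is clear for $N=0$.
The next call picks $r\in g(H)b+\cV_N$ for some $g$ with $\deg g\le N$.
It adds $ABr=(I-H)r$ to $AX$, and this vector lies in $(I-H)g(H)b+\cV_{N+1}$.
For the output $x$, take $q=1-f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
The outputs have tolerance $\delta$ as before.
Take $E_j=\cV_{n_j}$, $k_j=k(n_j+1)$, $s_j=n_j+1$ and $\gamma=1-\epsilon/2$.
Suppose that a task with $N_t\le n_j$ makes an insertion into cache $j$.
Since $r_i=H^ib_t$ and $q_t(1)=1$, the vector $q_t(H)b_t$ is an affine combination of $r_0,\dots,r_{n_j}$.
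The test failed, so its distance from $\range Z_j$ exceeds $\delta$.
By Lemma~\ref{lem:form}, its distance from $E_j$ is at most $\eta\delta$.
Hence $w=q_t(H)b_t-\bar r$, which lies in the range of the inserted block, satisfies \eqref{eq:useful}.

Whenever $\Delta_j>0$ we have $n_j+1\le n_{j+1}$, so $\sum_jk_j\Delta_j/n_{j+1}\le kK$.
Lemma~\ref{lem:account} gives the bound on the cost, because $(1+\epsilon)/\gamma\le\min\{4,e^{2\epsilon}\}$.
Finally, $K\ge2$ implies $(\ln K)/(L+1)\ge\epsilon/4$.
Thus $\sum_{j\le L}n_j^2\le K^2/(e^{\epsilon/2}-1)\le2K^2/\epsilon$, which gives the bound on the memory.
\end{proof}

\subsection{Lower bounds}

We first construct the instance for Theorem~\ref{thm:lower}, then prove two lemmas about it.

\paragraph{Solver}
Put $R=\lfloor(\zeta K)^{1/J}\rfloor$. We may assume that $R\ge1$.
Let $h_j=R^{j-1}$ for $1\le j\le J+1$, so that $h_{J+1}\le\zeta K$.
A \emph{chain} of length $n$ with head $v$ is a set of coordinate vectors $v,Hv,\dots,H^{n-1}v$ with $H^nv=0$.
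A \emph{type} is a pair $\tau=(a,j)$ with $1\le a\le k$ and $1\le j\le J$.
For each type, take a chain of length $K$ with head $v_{a,j}$ and a chain of length $h_j$ with head $g_{a,j}$.
All chains are disjoint.
They span a coordinate subspace $\cE$ of dimension $d_0\le2kJK$.
Fill $\cE^\perp$ with $\kappa=\lfloor(d-d_0)/K\rfloor$ further chains of length $K$, and let $H$ vanish on the remaining coordinates.

Set $A=I-H$ and $B=I$.
Since $A$ has unit diagonal, this is the Jacobi method. Clearly $A$ is invertible, $\norm H\le1$ and $H^K=0$.

\paragraph{Tasks}
Let $C=\delta^{-1/(2J)}$, with $\delta$ small enough that $C\ge2$. Define
\begin{equation}
\label{eq:tasks}
b_{a,j}=\mu_j\,g_{a,j}+\frac{\eta\delta}{2}\sum_{i\le j}C^{j+1-i}\,v_{a,i}.
\end{equation}
The second term has norm at most $\delta C^J\le\frac12$.
So we can choose $\mu_j\in[\frac12,1]$ such that $\norm{b_{a,j}}=1$.
A task has type $(a,j)$ with probability $\omega/h_j$, where $\omega$ is the normalizing constant.

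\paragraph{Meta-solver}
Let $v_a=\sum_{i\le J}C^{-i}v_{a,i}$, and let $V$ be spanned by $A^{-1}v_1,\dots,A^{-1}v_k$.
For type $(a,j)$, the guess $\theta=\frac{\eta\delta}2C^{j+1}A^{-1}v_a$ has residual
\begin{equation}
\label{eq:guess}
\mu_j\,g_{a,j}-\frac{\eta\delta}2\sum_{i>j}C^{j+1-i}\,v_{a,i}.
\end{equation}
The first term vanishes after $h_j$ iterations, and the second has norm at most $\eta\delta$. Hence
\begin{equation}
\label{eq:optbound}
\E[\OPT_k]\le T\omega kJ .
\end{equation}
With the transpose, this subspace is easy to find. Since $h_J<K$, we have
\begin{equation}
\label{eq:adjoint}
(H^\top)^{h_J}H^{h_J}b_{a,J}=\tfrac{\eta\delta}2C^{J+1}v_a ,
\end{equation}
and $K$ further iterations give $A^{-1}v_a$.

\medskip
Let $\cB\subseteq\cE$ be the span of all vectors $H^nb_\tau$.
Let $\cP$ be the span of all vectors $H^n\psi_i$, where $\psi_1,\dots,\psi_p$ are the probes.
Both spaces are invariant under $H$.
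The first lemma says that probes cannot cancel much of a vector in $\cB$.

\begin{lemma}
\label{lem:probes}
If $p\le c\,d/(kJK^3)$ for a small absolute constant $c$, then with probability at least $\frac12$,
\begin{equation}
\label{eq:angle}
\norm y\le2\norm{y+y'}\qquad\text{for all }y\in\cB,\ y'\in\cP .
\end{equation}
\end{lemma}

\begin{proof}
Assume $p\ge1$, and write $y'=\sum_{i\le p}\sum_{n<K}\alpha_{i,n}H^n\psi_i$.
Consider the last coordinate of $y'$ on each of the $\kappa$ chains in $\cE^\perp$.
These coordinates form a vector $\Omega\alpha$, where the entries of $\Omega\in\R^{\kappa\times pK}$ are distinct entries of the probes and hence are independent.

By \citet[Theorem~4.6.1]{Vershynin18}, the least singular value of such a matrix is at least $\sqrt\kappa-C_1(\sqrt{pK}+u)$ with probability at least $1-2e^{-u^2}$, for every $u\ge0$ and an absolute constant $C_1$.
For small $c$ we have $\kappa\ge d/(2K)\ge pKd_0/(4c)$.
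Taking $u=2$, with probability at least $\frac34$ we get $\norm{P_{\cE^\perp}y'}^2\ge\kappa\norm\alpha^2/4$ for all $\alpha$, where $P$ denotes orthogonal projection.

Next, $\E\sum_{i,n}\norm{P_\cE H^n\psi_i}^2\le pKd_0$.
By the Markov and Cauchy--Schwarz inequalities, with probability at least $\frac34$ we have $\norm{P_\cE y'}^2\le4pKd_0\norm\alpha^2$ for all $\alpha$.
If both events hold and $c\le1/64$, then $\norm{P_{\cE^\perp}y'}\ge\norm{P_\cE y'}$. Therefore
\[
\norm{y+y'}^2\ge\norm{y+P_\cE y'}^2+\norm{P_\cE y'}^2\ge\tfrac12\norm y^2. \qedhere
\]
\end{proof}

Let $\cR=\R[z]/(z^K)$, with the Euclidean norm of the coefficients.
Since $H^K=0$, the matrix $f(H)$ is defined for $f\in\cR$.
Write $[f]_n$ for the part of $f$ of degree less than $n$.
The second lemma is the main step. It bounds the number of types that $M$ vectors can serve cheaply.

\begin{lemma}
\label{lem:rank}
For all sufficiently small $\delta$, depending only on $k,J,M,K,\eta$, the following holds.
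Let $w_1,\dots,w_M\in\cB$, and let $\cS$ be a set of types.
Suppose that for each $\tau=(a,j)\in\cS$ there are $q_\tau,Y_{\tau1},\dots,Y_{\tau M}\in\cR$ with
\begin{equation}
\label{eq:served}
\deg q_\tau<h_{j+1},\qquad q_\tau(1)=1,\qquad
\Big\lVert q_\tau(H)b_\tau-\sum_{i=1}^MY_{\tau i}(H)w_i\Big\rVert\le2\delta .
\end{equation}
Then $|\cS|\le M/(1-\zeta)$.
\end{lemma}

\begin{proof}
\emph{Step 1: short vectors of $\cB$.}
Suppose that $D_{a,j}\in\cR$ satisfy $\lVert\sum_{a,j}D_{a,j}(H)b_{a,j}\rVert\le2\delta$. We claim that
\begin{equation}
\label{eq:short}
\norm{D_{a,j}}\le\frac8\eta,\qquad
\norm{[D_{a,j}]_{h_{j+1}}}\le\frac4{\eta C}+4J\sqrt\delta .
\end{equation}
Fix $a$ and omit it from the notation.
Put $\phi_i=\sum_{j\ge i}C^{j+1-i}D_j$ and $\phi_{J+1}=0$.
By \eqref{eq:tasks}, the component of the vector on the chain of $v_i$ has coefficients $\frac{\eta\delta}2\phi_i$. So $\norm{\phi_i}\le4/\eta$.
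The identity
\[
D_j=\phi_j/C-\phi_{j+1}
\]
gives the first bound.
The component on the chain of $g_j$ has coefficients $\mu_j[D_j]_{h_j}$. So $\norm{[D_j]_{h_j}}\le4\delta$.
Since the $h_j$ are nondecreasing,
\[
\norm{[\phi_{j+1}]_{h_{j+1}}}\le4JC^J\delta=4J\sqrt\delta .
\]
The same identity now gives the second bound, whose right side tends to zero with $\delta$.

\emph{Step 2: a limit of low rank.}
Suppose that the lemma fails along a sequence $\delta\to0$.
There are finitely many sets of types, so we may assume that it always fails with the same $\cS$.
For each $\delta$, write $w_i=\sum_{\tau'}F_{i\tau'}(H)b_{\tau'}$ with $F_{i\tau'}\in\cR$.
The vector in \eqref{eq:served} equals $\sum_{\tau'}D_{\tau\tau'}(H)b_{\tau'}$, where
\[
D_{\tau\tau'}=q_\tau\mathbf 1_{\tau=\tau'}-(YF)_{\tau\tau'} .
\]
Thus every row of $D$ satisfies \eqref{eq:short}.
From now on keep only the columns in $\cS$, so that $\diag(q)-D=YF$ is a square matrix over $\cR$.
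It acts on row vectors as a real-linear map $\cR^\cS\to\cR^\cS$ that factors through $\cR^M$.
Hence its real rank is at most $MK$.

Divide row $\tau$ by $\norm{q_\tau}$, which is at least $K^{-1/2}$ because $q_\tau(1)=1$.
By \eqref{eq:short}, the resulting matrices are bounded.
A subsequence therefore converges to a matrix $\diag(\bar q)-\bar D$ with the following properties.
\begin{itemize}[itemsep=1pt]
\item Its real rank is at most $MK$, since rank is lower semicontinuous.
\item For $\tau=(a,j)$, we have $\norm{\bar q_\tau}=1$ and $\deg\bar q_\tau<h_{j+1}$.
\item Column $(a,j)$ of $\bar D$ is divisible by $z^{h_{j+1}}$.
\end{itemize}

\emph{Step 3: the rank of the limit.}
Let $\nu_\tau<h_{j+1}$ be the lowest degree that occurs in $\bar q_\tau$.
Dividing column $\tau$ by $z^{\nu_\tau}$ gives
\[
\diag(\bar q)-\bar D=W\diag(z^{\nu_\tau}),
\]
where the constant term of $W$ is a diagonal matrix with nonzero diagonal entries.
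Since $z$ is nilpotent, $W$ is invertible over $\cR$.
So the image of the limit map is $\prod_{\tau\in\cS}z^{\nu_\tau}\cR$, and
\[
MK\ge\sum_{\tau\in\cS}(K-\nu_\tau)\ge|\cS|(1-\zeta)K .
\]
This contradicts $|\cS|>M/(1-\zeta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on probes that satisfy \eqref{eq:angle}. The probes are independent of the tasks.
The space $\cB+\cP$ contains every task and every probe, and it is invariant under $A$ and $B$.
So it contains the wrapper's subspace at all times.

Condition also on everything before task $t$.
Let $X$ be the stored subspace, so that $\dim X\le M$.
Choose a spanning set $w_i+w_i'$, $1\le i\le M$, of $AX$ with $w_i\in\cB$ and $w_i'\in\cP$.
Let $\cS$ be the set of types $(a,j)$ that some span method, started from $X$ and all the probes, can solve to tolerance $\delta$ in fewer than $h_{j+1}$ calls.
For $\tau\in\cS$, Lemma~\ref{lem:form} shows that the final residual lies in
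\[
q_\tau(H)b_\tau-\sum_iY_{\tau i}(H)w_i+\cP
\]
for some polynomials with $\deg q_\tau<h_{j+1}$ and $q_\tau(1)=1$.
By \eqref{eq:angle}, condition \eqref{eq:served} holds.
Since $M=(1-2\zeta)kJ$, Lemma~\ref{lem:rank} gives
\[
|\cS|\le\frac{1-2\zeta}{1-\zeta}\,kJ\le(1-\zeta)kJ .
\]

Each type outside $\cS$ has probability $\omega/h_j$ and needs at least $h_{j+1}=Rh_j$ calls.
The conditional expected cost of task $t$ is therefore at least $\zeta kJ\omega R$.
Summing over $t$ and using Lemma~\ref{lem:probes} and \eqref{eq:optbound}, we obtain
\[
\E[\Cost]\ge\frac{\zeta R}2\,T\omega kJ\ge\frac{\zeta R}2\,\E[\OPT_k]. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
The instances of Theorem~\ref{thm:lower} satisfy Assumption~\ref{ass:cold} with $\Gamma=1$.
Fix $\delta\le\delta_0$.
For each $T$, take $d$ large enough that the bound on the number of probes holds.
Since $\OPT_k\ge T$, letting $T\to\infty$ shows that every achievable ratio is at least $\frac\zeta2\lfloor(\zeta K)^{1/J}\rfloor$.

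For (a), take $J=\lfloor M/k\rfloor+1$, so that $\zeta\ge1/(2kJ)$.
The matching upper bound is Theorem~\ref{thm:upper}(a) with $L=\lfloor M/k\rfloor$.
If $M<k$, it is attained by cold solves.

For (b), take $J=\lfloor2M/k\rfloor+1$, so that $\zeta\ge\frac14$.
An achievable $\rho$ then satisfies $(K/4)^{1/J}\le8\rho+1$, which forces $M=\Omega(k\log K)$.
The matching upper bound is Theorem~\ref{thm:upper}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:additive}]
Use only the chains of length $K$ with heads $v_{a,j}$.
Define the tasks by \eqref{eq:tasks}, without the first term and with $C=4\sqrt K/\eta$.
Their norms are at most $\delta C^J\le1$.
Present each task once, in nondecreasing order of $j$.
By \eqref{eq:guess} without its first term, $\OPT_k=kJ$.

No task before $(a,j)$ has a component on the chain of $v_{a,j}$, so no stored vector has one.
By Lemma~\ref{lem:form}, after $N<K$ calls the residual on this chain has coefficients $\frac{\eta\delta C}2q=2\sqrt K\delta\,q$, where $\deg q<K$ and $q(1)=1$.
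Since $\norm q\ge K^{-1/2}$, the residual has norm at least $2\delta$.
Thus each of the $kJ$ tasks needs at least $K$ calls.
\end{proof}

\end{document}
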